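# Classical Line Searches Cannot Improve the Worst-Case Rate of Dynamic Smoothing on Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The DSGM method of Beck and Rosset minimizes a nonsmooth composite function over a compact manifold by gradient steps on Moreau envelopes, and reduces a stationarity residual to $O(k^{-1/3})$ in $k$ iterations. We prove a matching lower bound for every prescribed nonincreasing sequence of smoothing parameters and all bounded stepsizes that pass a classical line search test (backtracking, Goldstein, Wolfe or exact minimization). The hard problem depends on $k$ and on the smoothing parameters, but it is fixed before the stepsizes. These may therefore be random, or chosen with complete knowledge of the problem. The bound holds on every compact submanifold whose dimension exceeds a constant determined by the parameters of the test. For backtracking, dimension 11 suffices. The construction also gives, in a fixed dimension and for every large $\kappa$, a smooth strongly convex function with condition number at most $\kappa$ on which steepest descent converges no faster than $(1-O(1/\kappa))^k$, however the steps passing the test are selected.

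## 1 Introduction

We study the limits of a gradient method for the problem

$$\min_{x\in\mathcal M}\{F(x):=f(x)+g(Ax)\},\tag{1.1}$$

in which $\mathcal M\subseteq\mathbb R^n$ is a compact smooth embedded submanifold, $f$ has an $L_f$-Lipschitz gradient, and $g$ is convex and $L_g$-Lipschitz. Beck and Rosset [5] introduced *dynamic smoothing gradient descent on manifolds* (DSGM), which replaces $g$ at iteration $j$ by its Moreau envelope with parameter $\mu_j$ and takes one Riemannian gradient step. They proved that it reaches an $\varepsilon$-stationary point in $O(\varepsilon^{-3})$ iterations. The same order is known for variable smoothing in Euclidean space [6], and for other smoothing, augmented Lagrangian and splitting methods on manifolds [17, 9, 10].

The analysis in [5] only credits iteration $j$ with a stepsize of order $\mu_j$. The experiments there use backtracking, which can accept much longer steps. This raises the question of whether a line search, combined with a suitable smoothing sequence, has a better worst-case rate.

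Recent oracle lower bounds do not answer it. In the language of nonconvex-concave minimax problems, the residual of [5] measures game stationarity. For smooth Euclidean minimax problems the optimal order for that notion is $\varepsilon^{-5/2}$, see Pan, Zheng and Li [16] and Zhang, Xu and So [23]. The $\Omega(\varepsilon^{-3})$ bounds of [16, 21] concern a different notion, the gradient of a Moreau envelope of the whole objective. An $\Omega(\varepsilon^{-3})$ bound for DSGM should thus be expected to rely on the form of the method.

The closest method-specific result we know is that of Li, Nagarajan, Pan and Zhang [13], who show that their analysis of perturbed gradient descent-ascent is tight for a constant perturbation parameter. For smooth problems, slow runs of steepest descent are constructed in [7], exact line search is treated in [1, 8], and stepsize schedules fixed in advance are treated in [14, 22, 12]. Asl and Overton [2] analyze Armijo–Wolfe steps in a nonsmooth valley.

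An inexact line search test, however, accepts a whole range of steps. On a quadratic, a well-chosen step removes an eigencomponent of the gradient, and even random relaxation of the exact step is observed to break the zigzag [18]. A lower bound for the test itself has to survive every sequence of accepted steps.

We construct problems with this property. The main ingredient is a convex function of a fixed number of variables that is close to $\frac12\|U\|^2$ and has an invariant set on which the gradient always contains a new coordinate direction. Its gradient cannot be removed by an accepted step, and this keeps all later steps short. Revealing one coordinate per step through a maximum is an idea of Nemirovski and Yudin [15]. Here it is made to survive overshooting, and the coordinates are reused cyclically. A second ingredient is a valley of length of order $1/\varepsilon$ inside a small ball, obtained from the ideas of Whitney [20] and Assouad [3].

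Section 3 defines the stepsizes that we allow. Section 4 shows that, in large enough dimension, residuals $(\varepsilon,\delta)$ with $\varepsilon^2\le\delta$ and $\delta$ small require $\Omega(\varepsilon^{-2}\delta^{-1})$ iterations. Section 5 gives the consequence for smooth strongly convex functions.

## 2 Preliminaries and Notations

Norms are Euclidean and $z_+=\max\{z,0\}$. We write $a\asymp b$ when $a=O(b)$ and $b=O(a)$. For vectors, $O(\cdot)$ bounds the norm. The dependence of the implied constants is specified in each part of the paper.

### 2.1 Optimization

A function is $L$-smooth if its gradient is $L$-Lipschitz. The Moreau envelope of a finite convex function $g$ is

$$M_g^\mu(z)=\min_y\Big\{g(y)+\frac1{2\mu}\|y-z\|^2\Big\}.$$

It is convex and $1/\mu$-smooth. The minimizer $y=\operatorname{prox}_{\mu g}(z)$ is a nonexpansive function of $z$, and

$$\nabla M_g^\mu(z)=(z-y)/\mu\in\partial g(y),\tag{2.1}$$

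see [4, Chapter 6]. We put $F^{(\mu)}(x)=f(x)+M_g^\mu(Ax)$.

### 2.2 Manifolds

Let $P_x$ be the orthogonal projection onto the tangent space $T_x\mathcal M$, and let $\nabla_{\mathcal M}H(x)=P_x\nabla H(x)$. Near a point $x_0$, the manifold is a smooth graph over $T_{x_0}\mathcal M$. Hence there is $\varrho_0>0$ such that

$$\|x-x_0\|\le2\|P_{x_0}(x-x_0)\|,\qquad \|P_x-P_{x_0}\|=O(\|x-x_0\|)\tag{2.2}$$

for all $x\in\mathcal M$ with $\|x-x_0\|\le\varrho_0$.

Following [5], a *paths set* assigns to each $x\in\mathcal M$ and each unit vector $v\in T_x\mathcal M$ a smooth curve $\gamma_{x,v}:[0,\infty)\to\mathcal M$ that starts at $x$ with velocity $v$. Of the two smoothness conditions imposed in [5], we need only

$$\|\gamma_{x,v}'(t)-v\|\le L_\gamma t\qquad(t\ge0).\tag{2.3}$$

## 3 The Method and Its Stepsizes

### 3.1 Stationarity

**Definition 3.1** (approximate stationarity)**.** A point $x\in\mathcal M$ is *$(\varepsilon,\delta)$-stationary* if there exist $y$ and $\xi\in\partial g(y)$ with

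$$\|P_x(\nabla f(x)+A^T\xi)\|\le\varepsilon,\qquad\|y-Ax\|\le\delta .$$

These are the two residuals of [5]. Our lower bounds exclude every pair $(y,\xi)$, including pairs that the method does not compute.

### 3.2 Admissible Stepsizes

A *schedule* is a nonincreasing sequence $\{\mu_j\}_{j\ge0}$ of positive numbers.

**The DSGM iteration [5].** Given $x_j$, let $n_j=\|\nabla_{\mathcal M}F^{(\mu_j)}(x_j)\|$.

- If $n_j=0$, the step has length zero and $x_{j+1}=x_j$.
- Otherwise, let $v_j=-\nabla_{\mathcal M}F^{(\mu_j)}(x_j)/n_j$ and
$$x_j(t)=\gamma_{x_j,v_j}(tn_j),\qquad \ell_j(t)=F^{(\mu_j)}(x_j(t)).$$
Choose $t_j>0$ and set $x_{j+1}=x_j(t_j)$.

The output at iteration $k$ is one of $x_0,\dots,x_k$. With backtracking and $\mu_j$ proportional to $\max\{j,1\}^{-v}$, where $v\in(0,1)$, this output is

$$\big(O(k^{-(1-v)/2}),\,O(k^{-v})\big)\text{-stationary}\tag{3.1}$$

by [5, Theorem 4.1]. The constants depend only on $\mathcal M$, on the parameters of the method, and on upper bounds for $L_f$, $L_g$, $\|A\|$ and $\|\nabla f(x_0)\|$.

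**Definition 3.2** (admissible stepsize)**.** Let $\theta\in(0,\frac12]$ and $s\in(0,\infty]$. Let $\ell$ be continuously differentiable on $[0,\infty)$ with $\ell'(0)<0$. A number $t\in(0,s]$ is *$(\theta,s)$-admissible* for $\ell$ if both of the following hold.

A. Either $\ell(t)\le\ell(0)+\theta t\ell'(0)$, or else $\ell(t)\le\ell(0)$ and $\ell'(t)\le0$.

B. Either $t=s$, or $\ell'(\bar t)\ge(1-\theta)\ell'(0)$ for some $\bar t\in(0,t/\theta]$.

A run of DSGM is $(\theta,s)$-admissible if $t_j$ is $(\theta,s)$-admissible for $\ell_j$ whenever $n_j\neq0$.

Condition A excludes steps that are too long, and condition B excludes steps that are too short. Nothing is assumed about how a step is found.

**Example 3.1.** The backtracking rule of [5] takes the largest $t\in\{s,s\beta,s\beta^2,\dots\}$ with $\ell(t)\le\ell(0)+\alpha t\ell'(0)$, where $\alpha,\beta\in(0,1)$. If $t<s$, then $t/\beta$ was rejected, and the mean value theorem gives $\bar t\le t/\beta$ with $\ell'(\bar t)>\alpha\ell'(0)$. The step is therefore admissible with $\theta=\min\{\alpha,1-\alpha,\beta\}$.

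**Example 3.2.** The following steps are also admissible, provided that they are at most $s$:

- every weak or strong Wolfe step with constants $0<c_1<c_2<1$, for $\theta=\min\{c_1,1-c_2\}$;
- every Goldstein step with constant $\theta$;
- every minimizer of $\ell$ on $[0,s]$;
- every $t\in[\theta t^*,t^*]$, where $t^*$ is the first zero of $\ell'$.

## 4 The Lower Bound

### 4.1 The Building Blocks

The first block is a long valley of small slope $h$ that passes through a critical point at the origin. The proof is in Appendix A.

**Lemma 4.1.** There is an absolute constant $\Lambda\ge10$ with the following property. Let $d\ge10$, and let $h\le1/\Lambda$ be an integer power of $2$. Then there exist a $\Lambda$-smooth function $f_0:\mathbb R^d\to\mathbb R$ with $f_0(0)=0$ and $\nabla f_0(0)=0$, a unit vector $a$, and a set $\mathcal T\ni0$, such that every $w\in\mathcal T$ with $|f_0(w)|\le1/\Lambda$ satisfies:

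(a) $\|w\|\le\Lambda(|f_0(w)|^{1/2}+h)$;

(b) for all $\lambda\in[0,h/\Lambda]$,
$$\Lambda^{-1}\big(\lambda+\min\{\|w\|,h\}\big)\le\|\nabla f_0(w)-\lambda a\|\le\Lambda\big(\lambda+\min\{\|w\|,h\}\big);$$

(c) if $0<t\le1/\Lambda$ and $\|w'-w+t\nabla f_0(w)\|\le th/\Lambda$, then $w'\in\mathcal T$.

The second block keeps the steps short. Its variable is $U$. In the next lemma, $G$ stands for the norm of the gradient in the remaining variables, and $R$ is a reference scale comparable to $G$.

**Lemma 4.2.** For every $\theta\in(0,\frac12]$ there exist an integer $m$, a strongly convex function $\varphi:\mathbb R^m\to[0,\infty)$ with $\varphi(0)=0$, a set $\Omega\subseteq\mathbb R^m\times(0,\infty)$ invariant under positive scaling, and constants $r_-,r_+,\eta_0>0$ such that:

(a) $\|p-U\|\le\frac{\theta}{120}\|U\|$ for all $U$ and all $p\in\partial\varphi(U)$.

(b) $r_-R\le\|U\|\le r_+R$ for all $(U,R)\in\Omega$, and $(U^\circ,1)\in\Omega$ for some unit vector $U^\circ$.

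(c) Let $(U,R)\in\Omega$ and $G\in[R/\Lambda,\Lambda R]$, and let $\tau$ satisfy

$$\frac{\theta^2}2\le\frac{\tau\|U\|^2}{\|U\|^2+G^2}\le2-\theta.\tag{4.1}$$

Suppose that $p\in\partial\varphi(\tilde U)$ and

$$\|\tilde U-U\|\le\eta_0R,\qquad\|U'-U+\tau p\|\le\eta_0R,\qquad(1-\eta_0)R\le R'\le\Lambda R.$$

Then $(U',R')\in\Omega$.

*Proof.* **Constants.** Set

$$c=\Big(\frac\theta{1200}\Big)^2,\quad r_-=\frac{c\theta^2}{2\Lambda^2},\quad\tau_-=\frac{\theta^2}2,\quad\tau_+=2\Big(1+\frac{\Lambda^2}{r_-^2}\Big),\quad r_0=\frac{2\Lambda}{\sqrt\theta},\quad r_+=8\tau_+r_0,$$

and let $D(\tau)=\sqrt{(1-\tau)^2+c^2\tau^2}$. For $\tau\ge1$,

$$D(\tau)^2-(1+c^2)(\tau-1)^2=c^2(2\tau-1)>0 .$$

By compactness there is $\rho\in(0,\frac13)$ such that, for all $\tau\in[\tau_-,\tau_+]$,

$$\max\Big\{|1-\tau|,\ \sqrt{1+c^2}\,(\tau-1)_+\Big\}\le(1-3\rho)D(\tau),\qquad c\tau\ge3\rho D(\tau).\tag{4.2}$$

Four more parameters are chosen in the following order: a small $b\le\min\{c,\rho,1/\tau_+\}$, a small $\nu\le b$, a large integer $K$, and a small $\eta_0\le\nu$. The implied constants in this proof depend only on $\theta$, and not on these four parameters.

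**The function.** Let $m=2K$. Index the coordinates and the standard basis vectors $e_i$ modulo $2K$. Let $W_i=\{i-K,\dots,i-1\}$, and let $U_W$ denote $U$ with the coordinates outside $W$ set to zero. Define

$$B_i(U)=\|U_{W_i}\|+cU_i,\qquad N_i(U)=B_i(U)-bU_{i-1},$$

$$N(U)=\max\Big\{\|U\|,\ \max_iN_i(U)\Big\},\qquad\varphi(U)=\tfrac12N(U)^2+\tfrac b2\|U\|^2 .$$

The function $N$ is nonnegative, sublinear and $(1+2c)$-Lipschitz, so $\varphi$ is strongly convex. Let $\|U\|=1$ and $v\in\partial N(U)$. Then $\|v\|\le1+2c$ and $\langle v,U\rangle=N(U)\in[1,1+2c]$, which gives $\|v-U\|^2\le8c$. Consequently

$$\|N(U)v+bU-U\|\le3\sqrt c+7c\le10\sqrt c=\theta/120 .$$

Part (a) follows by homogeneity and from $\partial\varphi(0)=\{0\}$.

**The invariant set.** Let $\Omega=\bigcup_k\Omega_k$, where $\Omega_k$ consists of the pairs $(U,R)$ with $R>0$ and

1. $r_-R\le\|U\|\le r_+R$;
2. $U_{k-1}\le-\rho\|U\|$;
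3. $B_i(U)\le(1-\rho)\|U\|$ for $i\in W_k$;
4. $|U_{k-i}|\le(1-\rho)^{i-2}\|U\|$ for $1\le i\le K$;
5. $\|U-U_{W_k}\|\le\nu R$.

The pair $(-e_0,1)$ lies in $\Omega_1$, so (b) holds. For (c), let $(U,R)\in\Omega_k$. We show that $(U',R')\in\Omega_{k+1}$. Scale so that $\|U\|=1$. Then $R\asymp1$, and (4.1) gives $\tau\in[\tau_-,\tau_+]$.

**The active piece.** Conditions 2 and 5 give $N_k(U)\ge1+b\rho-O(\nu)$. For $i\in W_k$, condition 3 gives $N_i(U)\le1-\rho+b\le1$. For $i\notin W_k\cup\{k\}$, neither $i$ nor $i-1$ lies in $W_k$, so $N_i(U)\le1+O(\nu)$. Since $\nu$ and $\eta_0$ are small relative to $b$, we have $N=N_k$ near $\tilde U$, and $N_k$ is smooth there. With $W=W_k$, this yields

$$U'=U-\tau\Big[N_k(U)\Big(\frac{U_W}{\|U_W\|}+ce_k-be_{k-1}\Big)+bU\Big]+O(\eta_0).\tag{4.3}$$

In particular,

$$U'=(1-\tau)U_W-c\tau e_k+O(b),\qquad\|U'\|=D(\tau)(1+O(b)),\tag{4.4}$$

where we used $D(\tau)\ge c\tau_-$. We now check the five conditions for $(U',R')$ and the index $k+1$.

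*Condition 1.* By (4.1),

$$D(\tau)\ge c\tau\ge\tfrac12c\theta^2(1+G^2)\ge c\theta^2G\ge2r_-R',$$

which gives the lower bound. If $r_0R>1$, then $\|U'\|\le2D(\tau)\le4\tau_+\le r_+R'$. If $r_0R\le1$, then $G^2\le\theta/4$, so $\tau\in[\theta^2/2,\,2-\theta/2]$ and

$$D(\tau)\le1-\theta^2/2+2c\le1-\theta^2/4 .$$

For small $b$ and $\eta_0$, this gives $\|U'\|/R'\le1/R\le r_+$.

*Condition 2.* By (4.2) and (4.4), $U'_k=-c\tau+O(b)\le-\rho\|U'\|$.

*Condition 3.* For $i=k$, (4.4) gives $B_k(U')\le|1-\tau|+O(b)$. Every other $i\in W_{k+1}$ lies in $W_k$, and $B_i$ does not involve coordinate $k$. Thus $B_i(U')=B_i((1-\tau)U)+O(b)$. Moreover,

$$B_i((1-\tau)U)\le\begin{cases}1-\tau,&\tau\le1,\ \text{by condition 3},\\ \sqrt{1+c^2}\,(\tau-1),&\tau>1,\ \text{by Cauchy–Schwarz}.\end{cases}$$

In all cases (4.2) gives $B_i(U')\le(1-3\rho)D(\tau)+O(b)\le(1-\rho)\|U'\|$.

*Condition 4.* The bounds on $U'_k$ and $U'_{k-1}$ are trivial. For $2\le i\le K$, formula (4.3) shows that $U'_{k-i}=(1-\tau+O(b))U_{k-i}+O(\eta_0)$. Hence

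$$|U'_{k-i}|\le(1-2\rho)(1-\rho)^{i-2}\|U'\|+O(\eta_0)\le(1-\rho)^{i-1}\|U'\|,\tag{4.5}$$

provided that $\eta_0$ is small relative to $(1-\rho)^K$.

*Condition 5.* The indices outside $W_{k+1}$ are $k-K$ and those outside $W_k\cup\{k\}$. On the latter, (4.3) multiplies $U$ by $1-b\tau\in[0,1-b\tau_-]$, up to an error of norm $O(\eta_0)$. Together with (4.5) for $i=K$, this gives

$$\|U'-U'_{W_{k+1}}\|\le(1-b\tau_-)\nu R+O\big((1-\rho)^K+\eta_0\big).$$

For large $K$ and small $\eta_0$, the right-hand side is at most $(1-\eta_0)\nu R\le\nu R'$. □

When the steps are confined to a geometric grid, one variable is enough.

**Lemma 4.3.** Let $\beta\in(0,1)$. If part (c) is required only for $\tau\in\{\beta^{i+1/2}:i\in\mathbb Z\}$, then Lemma 4.2 holds with $m=1$ and $\varphi(U)=U^2/2$, with constants that depend on $\theta$ and $\beta$.

*Proof.* Put $c=1-\sqrt\beta$ and $D(\tau)=|1-\tau|$. Define $r_\pm,\tau_\pm,r_0$ by the same formulas as before, and define $\Omega$ by condition 1 alone. Parts (a) and (b) are immediate. On the grid we have $D(\tau)\ge c\tau$, so $|U'|=D(\tau)(1+O(\eta_0))$ when $|U|=1$. Also $D(\tau)\le1-\theta^2/2$ on $[\theta^2/2,2-\theta/2]$. The verification of condition 1 therefore applies unchanged. □

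The next lemma connects admissibility with (4.1).

**Lemma 4.4.** Let $\varphi$ and $\Omega$ be given by Lemma 4.2 or Lemma 4.3. For every $\tau_1\ge1$ there is $\eta_1>0$ with the following property. Let $(U,R)\in\Omega$, $G\in[R/\Lambda,\Lambda R]$ and $T>0$, and let $\ell$ be continuously differentiable. Suppose that for each $\tau\in[0,\tau_1/\theta]$ there are $\tilde U_\tau$ and $p_\tau\in\partial\varphi(\tilde U_\tau)$ with

$$\|\tilde U_\tau-U+\tau p_0\|\le\eta_1R,\qquad\big|\ell'(T\tau)+\langle p_\tau,p_0\rangle+G^2\big|\le\eta_1R^2.\tag{4.6}$$

Put $Q=\|U\|^2+G^2$ and $q(\tau)=\tau\|U\|^2/Q$. Then

$$\Big|\frac{\ell'(T\tau)}Q+1-q(\tau)\Big|\le\frac\theta{20}\big(1+q(\tau)\big)\qquad(0\le\tau\le\tau_1/\theta).\tag{4.7}$$

Moreover, if $t=T\tau$ is $(\theta,s)$-admissible with $\tau\le\tau_1$ and $t<s$, then $\tau$ satisfies (4.1).

*Proof.* Let $\epsilon=\theta/120$, and let the implied constants depend also on $\tau_1$. Lemma 4.2(a) gives

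$$\|p_0-U\|\le\epsilon\|U\|+O(\eta_1R),\qquad\|p_\tau-(1-\tau)U\|\le3\epsilon(1+\tau)\|U\|+O(\eta_1R).$$

Therefore

$$\big|\langle p_\tau,p_0\rangle-(1-\tau)\|U\|^2\big|\le5\epsilon(1+\tau)\|U\|^2+O(\eta_1R^2).$$

Since $Q\ge R^2/\Lambda^2$, inequality (4.7) follows for small $\eta_1$.

Write $\epsilon'=\theta/20$ and $q=q(\tau)$. Condition B and (4.7) provide $\bar q\le q/\theta$ with

$$-1+\bar q+\epsilon'(1+\bar q)\ge-(1-\theta)(1+\epsilon').$$

Hence $\bar q\ge\theta/2$ and $q\ge\theta^2/2$.

If the first alternative in condition A holds, then averaging (4.7) over $[0,\tau]$ gives

$$-1+q/2-\epsilon'(1+q/2)\le-\theta(1-\epsilon'),$$

so $q\le2-\theta$. If the second holds, then (4.7) gives $q\le(1+\epsilon')/(1-\epsilon')\le2-\theta$. □

Finally, the method must be prevented from crossing the valley while $\mu_j$ is still large. We will hold it at $x_0$ until $\mu_j$ falls below a threshold, chosen as follows.

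**Lemma 4.5.** For every schedule and every $\hat\mu>0$ there is $\mu_*\in[\hat\mu,2\hat\mu]$ such that the nondecreasing sequence

$$\chi_j=\min\{1,(\mu_*/\mu_j-1)_+\}$$

satisfies $\chi_{j+1}\le9\chi_j$ whenever $\chi_j>0$.

*Proof.* Let $y_j=\min\{1/\mu_j,2/\hat\mu\}$. The intervals $\big(y_j-(y_{j+1}-y_j)/8,\ y_j\big)$ have total length at most $1/(4\hat\mu)$. Choose $y_*\in[1/(2\hat\mu),1/\hat\mu]$ outside all of them, and put $\mu_*=1/y_*$. Then $\chi_j=\min\{1,(y_j-y_*)_+/y_*\}$. If $y_j>y_*$, then $y_{j+1}-y_*\le9(y_j-y_*)$, and the claim follows. □

### 4.2 The Hard Problem

Fix $\theta$, a finite $s$, and $L_\gamma$. Take $m,\varphi,\Omega$ from Lemma 4.2. Fix a manifold with $\dim\mathcal M\ge m+10$ and a point $x_0\in\mathcal M$. In the rest of Section 4, implied constants depend only on these data. In particular, they do not depend on $\varepsilon$, $\delta$, the schedule, the run, or the small number $\eta>0$, which will be fixed in terms of the same data.

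Let $0<\varepsilon^2\le\delta$, and let a schedule be given. Put $\omega=3\Lambda\varepsilon$. Apply Lemma 4.5 with $\hat\mu=9\Lambda^2\delta/\eta$. Choose a power of two $h\in[\omega/\eta,2\omega/\eta]$ and any $T\in[\mu_*/\eta,\mu_*/(\theta\eta)]$. When $\delta$ is small enough in terms of $\eta$,

$$\omega\le\eta h,\qquad\omega^2\le\eta\mu_*,\qquad\mu_*\le\eta T,\qquad h\le\eta,\qquad T\le\eta.\tag{4.8}$$

Let $J$ be the first index with $\chi_J>0$, and put $\bar\chi=\chi_J$. If there is no such index, put $J=\infty$ and $\bar\chi=1$.

Identify $T_{x_0}\mathcal M$ isometrically with $\mathbb R^m\times\mathbb R^d$, where $d\ge10$. For $x\in\mathbb R^n$, write $P_{x_0}(x-x_0)=(u,w)$. Take $f_0,a,\mathcal T$ from Lemma 4.1, and set

$$\bar U=\omega\bar\chi\,U^\circ,\qquad\bar p\in\partial\varphi(\bar U),\qquad U(x)=\bar U+u/T.$$

Note that $\|\bar p\|\le2\omega\bar\chi$. Define

$$\psi_0(V)=\varphi(\bar U+V)-\varphi(\bar U)-\langle\bar p,V\rangle,\qquad\psi(V)=\min_{V'}\{\psi_0(V')+\|V-V'\|\}.$$

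The function $\psi$ is convex and $1$-Lipschitz, and it attains its minimum $0$ at $0$. Let

$$z_1=\mu_*+\langle\bar p,u\rangle/\bar\chi,\qquad z_2=\mu_*-\omega\langle a,w\rangle.$$

**The hard problem** is given by

$$f(x)=f_0(w)-z_1-z_2,\qquad g(Ax)=T\psi(u/T)+\big[z_1+\bar\chi(z_1)_+\big]+\big[z_2+(z_2)_+\big].\tag{4.9}$$

Here $A$ is the linear part of the affine map $x\mapsto(u,z_1,z_2)$, and the constant part is absorbed into $g$. For small $\eta$,

$$L_f\le\Lambda,\qquad L_g\le3,\qquad\|A\|\le2,\qquad\|\nabla f(x_0)\|\le1.\tag{4.10}$$

Since $g$ is separable in $(u,z_1,z_2)$, so is its Moreau envelope. We write $F^{(\mu_j)}=H_j+E_j$, where $H_j(x)=TM_\psi^{\mu_j/T}(u/T)$ is the envelope of the first term of $g$.

**Lemma 4.6.** For $j<J$ we have $\nabla F^{(\mu_j)}(x_0)=0$. For $j\ge J$ and small $\eta$, the following hold.

(a) For all $x$,
$$\nabla E_j(x)=\big(\bar p,\ \nabla f_0(w)-\omega\chi_ja\big)+O\big(\eta\|u\|+\eta\min\{\|w\|,h\}\big).$$

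(b) Let $\|u\|<T/4$ and $X=\|U(x)\|+\|\bar U\|$. Then $H_j(x)=O(TX^2)$. Also $\nabla H_j(x)=(p-\bar p,0)$, where $p\in\partial\varphi(\tilde U)$ for some $\tilde U=U(x)+O(\eta X)$.

(c) There is a constant $c_0>0$ such that $H_j(x)\ge c_0T\min\{\|u/T\|^2,\|u/T\|\}$ for all $x$.

*Proof.* For $\chi\in(0,1]$, the Moreau envelope of $z+\chi z_+$ has derivative $1+k_\chi(z,\mu)$, where

$$k_\chi(z,\mu)=\min\{\chi,(z/\mu-1)_+\}.$$

Hence

$$\nabla E_j(x)=\Big(k_{\bar\chi}(z_1,\mu_j)\,\bar p/\bar\chi,\ \ \nabla f_0(w)-\omega k_1(z_2,\mu_j)\,a\Big).$$

At $x_0$ we have $z_1=z_2=\mu_*$. For $j<J$ both coefficients vanish there, and $x_0$ minimizes $H_j$. This proves the first claim.

For $j\ge J$, the two coefficients at $x_0$ equal $\bar\chi$ and $\chi_j$. We also have

$$|k_\chi(z,\mu)-k_\chi(\mu_*,\mu)|\le\min\{1,\,4|z-\mu_*|/\mu_*\}.$$

For $\mu\ge\mu_*/4$ this follows from the Lipschitz constant $1/\mu$. For $\mu<\mu_*/4$, either $z\ge\mu_*/2$ and both values equal $\chi$, or the right-hand side equals $1$. Part (a) now follows from (4.8).

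The subgradients of $\psi_0$ at $V$ have norm at most $2\|V\|+4\|\bar U\|$. This is less than $1$ when $\|V\|\le1/4$, so $\psi=\psi_0$ on that ball. The proximal map of $\psi$ fixes $0$ and therefore does not increase norms. Part (b) follows from (2.1), $\mu_j/T\le\eta$ and $H_j(x)\le T\psi_0(u/T)$.

Finally, $M_\psi^{\mu_j/T}$ is the infimal convolution of $\psi_0$, $\|\cdot\|$ and $\frac{T}{2\mu_j}\|\cdot\|^2$. In any decomposition of $V$ into three summands, one has norm at least $\|V\|/3$. Part (c) follows from the strong convexity of $\varphi$. □

### 4.3 Complexity Analysis

Consider a $(\theta,s)$-admissible run on (4.9) that starts at $x_0$ and uses a paths set satisfying (2.3). Let $(u_j,w_j)$ be the coordinates of $x_j$, and put

$$U_j=U(x_j),\qquad R_j=\omega\chi_j+\min\{\|w_j\|,h\}.$$

We call an index $j\ge J$ *good* if

$$\|x_j-x_0\|\le\varrho_0,\qquad w_j\in\mathcal T,\qquad(U_j,R_j)\in\Omega,\qquad|f_0(w_j)|\le\eta^2.\tag{4.11}$$

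**Lemma 4.7.** If $\eta$ is small enough and $j$ is good, then $\|x_j-x_0\|=O(\eta)$, the first three conditions in (4.11) hold for $j+1$, and

$$|f_0(w_{j+1})-f_0(w_j)|=O(Th^2).$$

*Proof.* Write $R=R_j$, so that $0<R\le2h\le2\eta$. We have $\|U_j\|\asymp R$ and $\|\bar U\|\le R$, hence $\|u_j\|=O(TR)$. Lemma 4.1(a) gives $\|w_j\|=O(\eta)$. By (2.2), both $\|x_j-x_0\|$ and $\|P_{x_j}-P_{x_0}\|$ are $O(\eta)$.

Let $S=\nabla f_0(w_j)-\omega\chi_ja$ and $G=\|S\|$. Lemma 4.1(b) gives $G\in[R/\Lambda,\Lambda R]$. By Lemma 4.6,

$$\nabla_{\mathcal M}F^{(\mu_j)}(x_j)=(p_0,S)+O(\eta R),$$

where $p_0\in\partial\varphi(\tilde U_0)$ and $\tilde U_0=U_j+O(\eta R)$. In particular, $\|p_0\|\asymp R$ and $n_j\asymp R$. Since $L_\gamma sn_j^2=O(\eta R)$, condition (2.3) gives

$$x_j'(t)=-(p_0,S)+O(\eta R)\qquad(0\le t\le s).\tag{4.12}$$

We first exclude long steps. By (4.12), the smoothness of $f_0$ and Lemma 4.6(a), we have $\nabla E_j(x_j(t))=O(R)$ on $[0,s]$. Hence

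$$E_j(x_j(t))-E_j(x_j)=O(tR^2).$$

Write $t=T\tau$. By (4.12), the value of $u/T$ at $x_j(t)$ is $-\tau p_0+O(R+\tau\eta R)$. Its norm is at least a constant multiple of $\tau R$ once $\tau$ exceeds a constant. For such $\tau$, parts (b) and (c) of Lemma 4.6 give

$$\ell_j(t)-\ell_j(0)\ge tR^2\big(c'\min\{\tau,1/R\}-C'\big),$$

with positive constants $c',C'$ that do not depend on $\eta$. Recall that $1/R\ge1/(2\eta)$. Thus there is a constant $\tau_1\ge1$ such that, for all small $\eta$, we have $\ell_j(t)>\ell_j(0)$ on $[\tau_1T,s]$. Condition A forces $t_j\le\tau_1T$. We decrease $\eta$ so that $\tau_1T/\theta<s$.

Next let $\tau\in[0,\tau_1/\theta]$. By (4.12),

$$\|x_j(T\tau)-x_j\|=O(TR)=O(\eta R),\qquad U(x_j(T\tau))=U_j-\tau p_0+O(\eta R).\tag{4.13}$$

Lemma 4.6 then gives

$$\nabla F^{(\mu_j)}(x_j(T\tau))=(p_\tau,S)+O(\eta R),$$

where $p_\tau\in\partial\varphi(\tilde U_\tau)$ and $\tilde U_\tau=U_j-\tau p_0+O(\eta R)$. Taking the inner product with (4.12), we obtain

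$$\ell_j'(T\tau)=-\langle p_\tau,p_0\rangle-G^2+O(\eta R^2).$$

For small $\eta$, Lemma 4.4 applies and shows that $t_j/T$ satisfies (4.1).

By (4.13) and $\chi_j\le\chi_{j+1}\le9\chi_j$, we have $(1-O(\eta))R\le R_{j+1}\le10R$. Lemma 4.2(c) now gives $(U_{j+1},R_{j+1})\in\Omega$.

Since $\omega\le\eta h$, (4.12) also gives

$$w_{j+1}=w_j-t_j\nabla f_0(w_j)+O(t_j\eta h).$$

As $t_j=O(\eta)$, Lemma 4.1(c) shows that $w_{j+1}\in\mathcal T$. Furthermore, $\|x_{j+1}-x_0\|=O(\eta)\le\varrho_0$. Finally, $\|w_{j+1}-w_j\|=O(Th)$, and $\nabla f_0=O(h)$ on the segment between these two points. This proves the last claim. □

**Lemma 4.8.** If $\eta$ is small enough, then $x_0$ is not $(\varepsilon,\delta)$-stationary, and neither is $x_j$ for any good $j$.

*Proof.* Let $x$ be one of these points. Let $\|y-Ax\|\le\delta$ and $\xi\in\partial g(y)$. By (4.9), the vector $Z=\nabla f(x)+A^T\xi$ lies in $T_{x_0}\mathcal M$. Since $\|P_x-P_{x_0}\|=O(\eta)$, we have $\|P_xZ\|\ge\|Z\|/2$.

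The $w$-component of $Z$ is $\nabla f_0(w)-\lambda a$ for some $\lambda\in[0,\omega]$, and $\lambda=\omega$ if $z_2>\delta$. If $\|w\|\le\omega$, then

$$z_2\ge\mu_*-\omega^2\ge(1-\eta)\mu_*>\delta .$$

In every case, therefore, $\lambda+\min\{\|w\|,h\}\ge\omega$. Lemma 4.1(b) gives $\|P_xZ\|\ge\omega/(2\Lambda)>\varepsilon$. □

We can now prove the main result.

**Theorem 4.1.** For every $\theta\in(0,\frac12]$ there is an integer $d(\theta)$ with the following property. Let $\mathcal M$ be a compact smooth embedded submanifold with $\dim\mathcal M\ge d(\theta)$, let $x_0\in\mathcal M$, and let $s,L_\gamma\in(0,\infty)$. Then there are $c_*,\delta_0>0$ such that, for all $\varepsilon>0$ and $\delta$ with $\varepsilon^2\le\delta\le\delta_0$ and for every schedule, there is a problem (1.1) satisfying (4.10) on which the following holds.

In every $(\theta,s)$-admissible run of DSGM from $x_0$ with this schedule, along any paths set satisfying (2.3), no iterate $x_j$ with

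$$j\le\frac{c_*}{\varepsilon^2\delta}$$

is $(\varepsilon,\delta)$-stationary.

*Proof.* Put $d(\theta)=m+10$. Fix $\eta$ small enough for (4.10) and Lemmas 4.6–4.8, and then fix $\delta_0$ so that (4.8) holds. Consider the problem (4.9).

By Lemma 4.6, $x_j=x_0$ for all $j\le J$. If $J=\infty$, Lemma 4.8 finishes the proof. Otherwise $J$ is good, because $(U_J,R_J)=\omega\bar\chi(U^\circ,1)$. By Lemma 4.7 and induction, every $j$ with

$$0\le j-J\le\frac{\eta^2}{CTh^2}$$

is good, where $C$ is a constant. We have $T\le18\Lambda^2\delta/(\theta\eta^2)$ and $h\le6\Lambda\varepsilon/\eta$. The right-hand side is thus at least $c_*/(\varepsilon^2\delta)$ for a suitable $c_*>0$, and Lemma 4.8 completes the proof. □

**Theorem 4.2.** Fix backtracking parameters $s>0$ and $\alpha,\beta\in(0,1)$. For runs that use this backtracking rule, the conclusion of Theorem 4.1 holds whenever $\dim\mathcal M\ge11$. The constants then depend on $\alpha$ and $\beta$, and $g$ can be taken to be the sum of a Huber function and two piecewise linear functions, each of one variable.

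*Proof.* Let $\theta=\min\{\alpha,1-\alpha,\beta\}$, as in Example 3.1. Since $\theta\le\beta$, the interval $[\mu_*/\eta,\mu_*/(\theta\eta)]$ contains a number $T=s\beta^{i+1/2}$ with $i\in\mathbb Z$. With this choice, every $t_j/T$ lies on the grid of Lemma 4.3. The preceding proofs then apply with Lemma 4.3 in place of Lemma 4.2. Here $m=1$ and $\psi_0(V)=V^2/2$, so $\psi$ is a Huber function. □

**Remark 4.1.** Let $v\in(0,\frac12]$ and $c=\min\{1,c_*^{1/3}\}$. For large $k$, the theorems apply with $\varepsilon=ck^{-(1-v)/2}$ and $\delta=ck^{-v}$. They give a problem on which none of $x_0,\dots,x_k$ is $(\varepsilon,\delta)$-stationary. This matches (3.1) up to constants. Taking $v=1/3$, we conclude that on these manifolds the best worst-case value of the larger residual, over all schedules and all $(\theta,s)$-admissible stepsizes, is $\Theta(k^{-1/3})$.

**Remark 4.2.** The schedule is an input of the method, as in [5], and the hard problem depends on it. We make no claim about schedules that react to the run. Nor do we cover nonmonotone steps, or rules that accept an arbitrarily short trial step, since these violate Definition 3.2. The dimension $d(\theta)$ produced by the proof is very large, and we have not tried to minimize it.

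## 5 Steepest Descent on Strongly Convex Functions

Lemma 4.2 is invariant under scaling, so it also yields a lower bound on linear rates. Consider the Euclidean iteration $x_{j+1}=x_j-t_j\nabla\Phi(x_j)$, with $\ell_j(t)=\Phi(x_j-t\nabla\Phi(x_j))$. No upper bound on the stepsize is needed here.

**Theorem 5.1.** For every $\theta\in(0,\frac12]$ there are $m$ and $\kappa_0>C>0$ with the following property. For all $\kappa\ge\kappa_0$ and $s\in(0,\infty]$, there exist a smooth strongly convex function $\Phi:\mathbb R^{m+1}\to\mathbb R$, with condition number at most $\kappa$ and minimum value $0$, and a point $x_0$ with $\Phi(x_0)>0$, such that every sequence of $(\theta,s)$-admissible steps satisfies

$$\Phi(x_k)\ge\frac12\Big(1-\frac C\kappa\Big)^k\Phi(x_0)\qquad\text{for all }k\ge0 .$$

*Proof.* Take the objects of Lemma 4.2 and its proof, and put $\tau_1=2\tau_+$. Choose $T>0$ with $\tau_1T<s$. For small $\mu,\sigma>0$, let

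$$\Phi(U,w)=\frac1T\Big(M_\varphi^\mu(U)+\frac\sigma2w^2\Big),\qquad x_0=(U^\circ,1/\sigma).$$

Put $R=G=\sigma w$. We show by induction that $(U,R)\in\Omega$ at every iterate. This holds at $x_0$.

Suppose that it holds at the current iterate. Let $p_0=\nabla M_\varphi^\mu(U)$ and $p_\tau=\nabla M_\varphi^\mu(U-\tau p_0)$. Then

$$T^2\ell_j'(T\tau)=-\langle p_\tau,p_0\rangle-G^2+\sigma\tau G^2 .$$

For $\tau\le\tau_1/\theta$, (2.1) shows that $p_\tau$ is a subgradient of $\varphi$ at a point within $O(\mu R)$ of $U-\tau p_0$. Hence (4.6) holds for $T^2\ell_j$ when $\mu$ and $\sigma$ are small in terms of $\theta$. Multiplying $\ell_j$ by $T^2$ does not affect admissibility.

Since $q(\tau_1)\ge4$, integrating (4.7) gives $\ell_j(T\tau_1)>\ell_j(0)$. By convexity, every admissible step $t_j=T\tau$ has $\tau<\tau_1$. By Lemma 4.4, $\tau$ satisfies (4.1), and in particular $\tau\le\tau_+$. The new value of $R$ is $(1-\sigma\tau)R$. For small $\mu$ and $\sigma$, Lemma 4.2(c) completes the induction.

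It follows that $w_k\ge(1-\sigma\tau_+)^kw_0$. For small $\sigma$ we also have $T\Phi(x_0)\le\varphi(U^\circ)+1/(2\sigma)\le\sigma w_0^2$. Therefore

$$\Phi(x_k)\ge\frac{\sigma w_k^2}{2T}\ge\frac12(1-2\sigma\tau_+)^k\,\Phi(x_0).$$

Fix $\mu$ and set $\sigma=1/(\mu\kappa)$. The function $M_\varphi^\mu$ is $1/\mu$-smooth and strongly convex, so the condition number of $\Phi$ is at most $\kappa$ when $\kappa$ is large. The claim follows with $C=2\tau_+/\mu$. □

## References

[1] H. Akaike, *On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method*, Ann. Inst. Statist. Math. **11** (1959), 1–16.

[2] A. Asl and M. L. Overton, *Analysis of the gradient method with an Armijo–Wolfe line search on a class of non-smooth convex functions*, Optim. Methods Softw. **35** (2020), 223–242.

[3] P. Assouad, *Plongements lipschitziens dans $\mathbb R^n$*, Bull. Soc. Math. France **111** (1983), 429–448.

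[4] A. Beck, *First-order methods in optimization*, SIAM, Philadelphia, 2017.

[5] A. Beck and I. Rosset, *A dynamic smoothing technique for a class of nonsmooth optimization problems on manifolds*, SIAM J. Optim. **33** (2023). Theorem numbers refer to the version of February 16, 2023.

[6] A. Böhm and S. J. Wright, *Variable smoothing for weakly convex composite functions*, J. Optim. Theory Appl. **188** (2021), 628–649.

[7] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems*, SIAM J. Optim. **20** (2010), 2833–2852.

[8] E. de Klerk, F. Glineur, and A. B. Taylor, *On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions*, Optim. Lett. **11** (2017), 1185–1199.

[9] K. Deng, J. Hu, J. Wu, and Z. Wen, *Oracle complexities of augmented Lagrangian methods for nonsmooth manifold optimization*, arXiv:2404.05121.

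[10] K. Deng, J. Jin, J. Hu, and H. Wang, *Adaptive Riemannian ADMM for nonsmooth optimization: optimal complexity without smoothing*, arXiv:2510.18617.

[11] H. Federer, *Curvature measures*, Trans. Amer. Math. Soc. **93** (1959), 418–491.

[12] Y. Jeong and Y. Hong, *Silver rate is sharp for gradient descent*, arXiv:2611.30100.

[13] J. Li, M. Nagarajan, S. Pan, and N. Zhang, *Smoothing meets perturbation: unified and tight analysis for nonconvex-concave minimax optimization*, arXiv:2602.14185.

[14] J. Ma and Y. Chen, *A lower bound for stepsize-based acceleration of gradient descent*, arXiv:2608.10418.

[15] A. S. Nemirovski and D. B. Yudin, *Problem complexity and method efficiency in optimization*, Wiley, 1983.

[16] S. Pan, T. Zheng, and J. Li, *Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization*, arXiv:2609.14235.

[17] Z. Peng, W. Wu, J. Hu, and K. Deng, *Riemannian smoothing gradient type algorithms for nonsmooth optimization problem on compact Riemannian submanifold embedded in Euclidean space*, arXiv:2212.03526.

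[18] M. Raydan and B. F. Svaiter, *Relaxed steepest descent and Cauchy–Barzilai–Borwein method*, Comput. Optim. Appl. **21** (2002), 155–167.

[19] E. M. Stein, *Singular integrals and differentiability properties of functions*, Princeton University Press, 1970.

[20] H. Whitney, *A function not constant on a connected set of critical points*, Duke Math. J. **1** (1935), 514–517.

[21] Q. Wu, Z. Gu, and J. Yang, *Lower bounds for nonconvex-concave minimax optimization*, arXiv:2609.14233.

[22] Y. Ye and K. Liu, *Silver rate is (almost) optimal for gradient descent*, arXiv:2609.09152.

[23] M. Zhang, Z. Xu, and A. M.-C. So, *A single-loop method with optimal leading-order oracle complexity for optimization and game stationarity in nonconvex–concave minimax optimization*, arXiv:2609.17973.

## A A Long Valley in a Small Ball

We prove Lemma 4.1. All implied constants in this appendix are absolute. We use two classical results about a closed set $E$.

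- **Whitney extension** [19, Chapter VI, Theorem 4]. Let $E\subseteq\mathbb R^{10}$. Suppose that $\phi:E\to\mathbb R$ and $\Psi:E\to\mathbb R^{10}$ are bounded by $C$ and satisfy, on $E$,
$$\|\Psi(x)-\Psi(y)\|\le C\|x-y\|,\qquad|\phi(y)-\phi(x)-\langle\Psi(x),y-x\rangle|\le C\|x-y\|^2 .$$
Then some $O(C)$-smooth function on $\mathbb R^{10}$ has value $\phi$ and gradient $\Psi$ on $E$.

- **Positive reach** [11, Theorems 4.8 and 4.18]. Let $E\subseteq\mathbb R^d$. Suppose that for all $x,y\in E$, the distance from $y-x$ to the tangent cone of $E$ at $x$ is at most $\|y-x\|^2/(2r_E)$. Then, within distance $r_E/2$ of $E$, the nearest point map $\pi$ is single-valued and $2$-Lipschitz, and $\frac12\operatorname{dist}(\cdot,E)^2$ has gradient $w-\pi(w)$.

**Lemma A.1.** Let $h=2^{-l}$ with $l\ge1$ an integer. There is a smooth unit-speed curve $\Gamma$ in $\mathbb R^{10}$, defined on a compact interval containing $[-\frac1{4h},\frac1{4h}]$ and contained in $[-\frac1h,\frac1h]$, such that $\Gamma(0)=0$, $\|\Gamma''\|\le8/h$, and

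$$\|\Gamma(\sigma)-\Gamma(\sigma')\|\asymp\min\Big\{|\sigma-\sigma'|,\ \sqrt{h|\sigma-\sigma'|}\Big\}.\tag{A.1}$$

*Proof.* We use a truncated form of Assouad's embedding [3]. Let $e_0,\dots,e_4$ be the standard basis of $\mathbb C^5=\mathbb R^{10}$, and set

$$Y(t)=\sum_{k=0}^l2^{-k}\big(\exp(\mathrm i4^kt)-1\big)\,e_{k\bmod5},\qquad|t|\le\tfrac12.$$

Let $\Delta=|t-t'|\in(0,1]$. The $k$th term changes by at most $\min\{2^k\Delta,2^{1-k}\}$ between $t$ and $t'$. Summing over $k$ gives

$$\|Y(t)-Y(t')\|=O\big(\min\{\Delta/h,\sqrt\Delta\}\big).$$

For the reverse bound, let $k\le l$ be the largest index with $4^k\Delta\le1$. The $k$th term changes by at least $0.9\cdot2^k\Delta$. The earlier terms in the same complex coordinate change by at most $2^k\Delta/31$ in total. Later terms exist only if $k<l$, in which case $4^k\Delta>1/4$. Those in the same coordinate then change by at most $2^{1-k}/31\le8\cdot2^k\Delta/31$ in total. Thus

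$$\|Y(t)-Y(t')\|\ge\tfrac12\,2^k\Delta\ge\tfrac14\min\{\Delta/h,\sqrt\Delta\}.$$

Termwise differentiation gives $1/(2h)\le\|Y'\|\le2/h$ and $\|Y''\|\le2/h^3$. The arclength parametrization $\Gamma$ of $Y$, with origin at $t=0$, has the stated properties. □

*Proof of Lemma 4.1.* Let $E$ be the image of $\Gamma$, and let $a=\Gamma'(0)$. Put $\vartheta(\sigma)=\min\{|\sigma|,h\}$. At $\Gamma(\sigma)$ we prescribe the value and gradient

$$\phi(\sigma)=-\int_0^\sigma\vartheta,\qquad\Psi(\sigma)=-\vartheta(\sigma)\Gamma'(\sigma).$$

Both are bounded by $1$. The map $\Psi$ is $9$-Lipschitz in $\sigma$, and $\phi'=\langle\Psi,\Gamma'\rangle$.

Let $\Delta=|\sigma-\sigma'|$ and $\varrho=\|\Gamma(\sigma)-\Gamma(\sigma')\|$. If $\Delta\le h$, then $\varrho\asymp\Delta$. The first Whitney condition is then immediate, and the second follows by integrating $\langle\Psi(\cdot)-\Psi(\sigma),\Gamma'\rangle$ from $\sigma$ to $\sigma'$. If $\Delta\ge h$, then $\varrho^2\asymp h\Delta$ and $h=O(\varrho)$. Both conditions then follow from $\|\Psi\|\le h$ and $|\phi(\sigma)-\phi(\sigma')|\le h\Delta$. We obtain an $L_1$-smooth extension $f_1$, where $L_1\ge1$ is absolute. We regard $E$ as a subset of $\mathbb R^d$, and $f_1$ as a function of the first ten coordinates.

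The distance from $\Gamma(\sigma')-\Gamma(\sigma)$ to the tangent cone at $\Gamma(\sigma)$ is at most $\min\{4\Delta^2/h,\varrho\}=O(\varrho^2/h)$. Hence the result on positive reach applies with some $r_E\asymp h$. Put $r=r_E/4$. Define $\zeta$ on $[0,\infty)$ by $\zeta(0)=0$ and $\zeta'(z)=\min\{z,(2r-z)_+\}$, and set

$$f_0(w)=f_1(w)+9L_1\,\zeta(\operatorname{dist}(w,E)),\qquad\mathcal T=\{w:\operatorname{dist}(w,E)\le r\}.$$

With $z=\operatorname{dist}(w,E)$, the gradient of $\zeta(z)$ is $w-\pi(w)$ for $z\le r$, is $(2r/z-1)(w-\pi(w))$ for $r\le z\le2r$, and is zero for $z\ge2r$. Hence $f_0$ is $O(1)$-smooth. Also $f_0(0)=0$ and $\nabla f_0(0)=0$.

Let $w\in\mathcal T$ satisfy $|f_0(w)|\le1/\Lambda$, and write $\pi(w)=\Gamma(\sigma)$. Then

$$\nabla f_0(w)=-\vartheta(\sigma)\Gamma'(\sigma)+9L_1(w-\Gamma(\sigma))+\mathcal E,\qquad\|\mathcal E\|\le L_1z.\tag{A.2}$$

We verify the three properties for a sufficiently large absolute constant $\Lambda$.

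(a) We have $f_0(w)=\phi(\sigma)+O(h^2)$ and $|\phi(\sigma)|\ge h|\sigma|-h^2/2$. Hence $h|\sigma|\le|f_0(w)|+O(h^2)$, and (a) follows from (A.1). For large $\Lambda$ this also gives $|\sigma|\le1/(8h)$. Thus $\sigma$ is an interior parameter, and $w-\Gamma(\sigma)$ is orthogonal to $\Gamma'(\sigma)$.

(b) Write $\vartheta=\vartheta(\sigma)$ and $S=\nabla f_0(w)-\lambda a$, and let $\Lambda\ge48$. If $|\sigma|\le h/16$, then $\langle a,\Gamma'(\sigma)\rangle\ge1/2$. Otherwise $\vartheta\ge h/16\ge3\lambda$. In both cases

$$\vartheta+\lambda\langle a,\Gamma'(\sigma)\rangle\ge(\vartheta+\lambda)/2 .$$

By (A.2), the components of $S$ along $\Gamma'(\sigma)$ and orthogonal to it give

$$\|S\|\ge(\vartheta+\lambda)/2-L_1z,\qquad\|S\|\ge8L_1z-\lambda.$$

Adding four times the first inequality to the second yields $5\|S\|\ge2\vartheta+\lambda+4L_1z$. Also $\|S\|\le\vartheta+\lambda+10L_1z$.

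It remains to see that $\vartheta+z\asymp\min\{\|w\|,h\}$. One direction follows from $\|w\|\le|\sigma|+z$. For the other, $z\le\min\{\|w\|,r\}$ and $\vartheta\le h$, while (A.1) and $\|\Gamma(\sigma)\|\le2\|w\|$ give $\vartheta=O(\|w\|)$.

(c) Let $\Lambda\ge9L_1$. The parameter $\sigma+t\vartheta$ lies in the domain of $\Gamma$. By (A.2) and $\|\Gamma''\|\le8/h$,

$$\|w'-\Gamma(\sigma+t\vartheta)\|\le(1-8L_1t)z+th/\Lambda+4t^2h\le r-t\,(8L_1r-5h/\Lambda).$$

Since $r\asymp h$, the right-hand side is at most $r$ for large $\Lambda$. Hence $w'\in\mathcal T$. □
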